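# Population Monotonicity in Newsvendor Games Beyond Log-Concave Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population monotonic allocation scheme (PMAS) divides the cost of every coalition so that no member pays more when the coalition grows. Chen et al. (2019) proved that a newsvendor game has a PMAS if demands are independent and log-concave. We prove that a PMAS still exists if the demands are independent and each is the sum of a log-concave variable and an independent finite-mean variable from the Bondesson class. The same holds when all demands belong to the integer-valued analogue of this class. The first case covers gamma, Weibull, lognormal, finite-mean Pareto, and hyperexponential demands in any combination. The second covers negative binomial, Poisson-lognormal, and stuttering Poisson demands. In these classes the game need not be convex and the dual-based allocation need not be population monotonic, so we construct new allocation rules. We also show that independence alone is not enough: for critical ratios close to one, there are six-player games with independent demands and no PMAS.

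**Keywords:** inventory centralization • cooperative games • population monotonicity • Bondesson class • serial cost sharing

## 1. Introduction

Retailers who keep a common stock rarely face demands of the same shape. A large store may sell an item steadily, while a small one sees long idle spells and an occasional bulk order. Overdispersed and heavy-tailed distributions are therefore familiar in inventory management (Agrawal and Smith 1996, Bimpikis and Markakis 2016). If such retailers admit new partners by consensus, they need a cost-sharing rule under which no incumbent loses from an admission. Sprumont (1990) calls such a rule a population monotonic allocation scheme (PMAS).

Chen et al. (2019) prove that the newsvendor game has a PMAS when demands are independent and log-concave, and either all continuous or all discrete. Log-concavity excludes every heavy-tailed distribution, as well as gamma and negative binomial distributions with shape parameter below one. Their example of a game without a PMAS uses dependent demands. This leaves open how far existence extends among independent demands, and whether it ever fails. We obtain three results.

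1. A PMAS exists for all holding and shortage costs if the demands are independent and all belong to a class $\mathcal C$, or all belong to its discrete analogue $\mathcal D$ (Proposition 1). A member of either class is a log-concave variable plus an independent finite-mean stream of exponential (respectively, geometric) batches of various scales. Both classes strictly contain their log-concave counterparts. The condition concerns each demand separately, so different players may use different families.

2. Convexity of the game and monotonicity of the dual-based allocation, the two routes used by Chen et al. (2019), can fail in these classes. We instead introduce the batches in increasing order of scale. This gives an explicit PMAS throughout $\mathcal C$ (Proposition 2). In $\mathcal D$ it gives an explicit PMAS for a dense family of games (Proposition 3), and the rest follow by a limit.

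3. For critical ratios close to one, there are six-player games with independent demands and no PMAS (Proposition 4). Four of the demands can be log-concave while the other two take only the values 0 and 2. Alternatively, all six can have nonincreasing densities, or all can be symmetric and unimodal.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 give the positive and negative results, and Section 6 lists open problems. Proofs are in the appendix.

## 2. Literature Review

Newsvendor games have nonempty cores (Müller et al. 2002), and Chen and Zhang (2009) obtain a core allocation from duality. Özen et al. (2011) identify several convex subclasses. The closest work is Chen et al. (2019). For independent log-concave demands, they show that the dual-based scheme is a PMAS and that, in the continuous case, the game is convex.

Blier-Wong and Lauzier (2026) study risk-sharing games under convex risk measures. They give sufficient conditions for a proportional rule or a dual pricing rule to be a PMAS, with applications to exchangeable pools, convolution semigroups, and independent risks under convex-order conditions. We use different rules and impose no relation among the players' distributions.

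Several of our tools are borrowed. Charging for demand along a path, small scales first, is the idea of serial cost sharing (Moulin and Shenker 1992). Lemma 1 is closely related to results of Yamazato (1995) and Badía et al. (2021); we prove it directly but do not claim it as new. The Jensen step in the proof of Proposition 2 is in the spirit of Klaassen (1985). Replacing a process by a Markov process with the same marginals goes back to Gyöngy (1986). The obstruction in Section 5 is a linear inequality of the type described by Norde and Reijnierse (2002).

## 3. Problem Formulation

Let $N=\{1,\dots,n\}$ be the set of players. Their demands $X_i$ are independent and have finite means. For $S\subseteq N$ we write $X_S=\sum_{i\in S}X_i$, and similarly for other quantities. Let $h>0$ and $p>0$ be the unit holding and shortage costs, and let $\tau=p/(p+h)$ be the critical ratio. The cost of coalition $S$ is $c(S)=\psi(X_S)$, where

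$$\psi(X)=\min_{q\in\mathbb R}E\big[h(q-X)^++p(X-q)^+\big].$$

For nonnegative demands one may require $q\ge0$. The functional $\psi$ is invariant under constant shifts, and $|\psi(X)-\psi(X')|\le(p+h)E|X-X'|$.

A scheme $(l_{i,S})$ is a PMAS if

$$\sum_{i\in S}l_{i,S}=c(S)\quad\text{and}\quad l_{i,T}\le l_{i,S}\qquad\text{for all } i\in S\subseteq T\subseteq N.$$

The game is convex if $c$ is submodular.

An optimal order quantity for $X$ is the smallest $q$ with $P(X\le q)\ge\tau$. The *dual price* of $X$ is the function $\pi$ equal to $-h$ below $q$ and to $p$ above $q$, with $\pi(q)\in[-h,p]$ chosen so that $E\pi(X)=0$. It satisfies $\psi(X)=E[\pi(X)X]$. The dual-based scheme charges $E[\pi_S(X_S)X_i]$, where $\pi_S$ is the dual price of $X_S$.

A continuous variable is log-concave if its density is; we also count constants as log-concave. A variable on $\{0,1,\dots\}$ is log-concave if its mass function $f$ has interval support and $f(k)^2\ge f(k-1)f(k+1)$. In each setting, log-concavity is preserved by independent sums and weak limits (see Dharmadhikari and Joag-dev 1988).

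## 4. Independent Demands with a PMAS

We begin with the two classes of demands. For a finite measure $\nu$ on $(0,\infty)$, let

$$\kappa_\nu(s)=\int\frac{s}{1+\theta s}\,\nu(d\theta).$$

**Definition 1.** A demand belongs to $\mathcal C$ if it is distributed as $C+B$, where $C$ and $B$ are independent, $C$ is continuous log-concave, and $Ee^{-sB}=\exp(-\kappa_\nu(s))$ for some finite $\nu$.

**Definition 2.** A demand belongs to $\mathcal D$ if it is distributed as $C+B$, where $C$ and $B$ are independent, $C$ is discrete log-concave, and $Ez^{B}=\exp(-\kappa_\nu(1-z))$ for some finite $\nu$.

We call $\nu$ the *scale measure*; its total mass is $EB$. A *batch* $G_\theta$ has mean $\theta$ and is exponential in the first setting and geometric on $\{0,1,\dots\}$ in the second. If $\nu$ is a mass $a$ at $\theta$, then $B$ is the sum of a Poisson number of such batches, that number having mean $a/\theta$.

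Up to a nonnegative shift, the variables $B$ in Definition 1 are the finite-mean members of the Bondesson class. This is the smallest class that contains all mixtures of exponentials and is closed under convolution and weak limits. It contains the generalized gamma convolutions, among them the lognormal, Pareto, and inverse Gaussian laws (Bondesson 1992; Schilling et al. 2012, Chapter 9). The variables $B$ in Definition 2 are Poisson mixtures of those in Definition 1. Table 1 lists examples.

**Table 1.** Some members of the two classes (finite means assumed)

| $\mathcal C$ | $\mathcal D$ |
|---|---|
| All continuous log-concave laws | All discrete log-concave laws |
| Gamma and Weibull, any shape and scale | Negative binomial, any parameters |
| Lognormal, Pareto, inverse Gaussian | Poisson-lognormal, Poisson-inverse Gaussian |
| Mixtures of exponentials, possibly with an atom at 0 | Mixtures of geometrics, stuttering Poisson |
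| Independent sums of the above | Independent sums of the above |

Our main result is the following.

**Proposition 1.** *Suppose $X_1,\dots,X_n$ are independent and either all belong to $\mathcal C$ or all belong to $\mathcal D$. Then, for all $p,h>0$, the newsvendor game has a PMAS.*

Taking every scale measure to be zero recovers the existence results of Chen et al. (2019, Propositions 1–3). Their conclusions about convexity and the dual-based scheme do not extend. In both examples below, $X_1$ equals $0$ or $G_1$ with equal probability. Its scale measure is Lebesgue measure on $(1/2,1)$.

**Example 1.** Let $G_1$ be exponential, let $X_2,X_3$ be uniform on $[0,1/2]$, and let $p=e^{-1/2}$ and $h=1-p$. We have $E(X_1+x)^+=e^x/2$ for $x\le0$, and $E(X_1+x)^+=x+1/2>e^x/2$ for $0<x\le1$. For $S\ni1$, put $Y=X_S-X_1$. Then

$$c(S)=\min_{q\ge0}\{h(q-EX_S)+E(X_S-q)^+\}\ \ge\ h\,(\tilde q_S+1-EX_S),\qquad \tilde q_S=\log\frac{Ee^Y}{2h},$$

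with equality exactly when $\tilde q_S$ is at least the largest value of $Y$. The right side is affine in $|S|$. For $|S|=1,2,3$, the values of $\tilde q_S$ are about $0.24$, exactly $1/2$, and about $0.76$. So the inequality is strict only for $S=N$. Hence $c(N)+c(\{1\})>c(\{1,2\})+c(\{1,3\})$, and the game is not convex.

**Example 2.** Let $G_1$ be geometric, let $X_2,X_3$ be Bernoulli$(1/2)$, and let $p=13$ and $h=3$. The dual-based scheme charges player 2

$$\tfrac{13}{2}-16\cdot\tfrac38=\tfrac12\ \text{ in }\{1,2\},\qquad \tfrac{13}{2}-16\big(\tfrac3{16}+\tfrac{14}{17}\cdot\tfrac7{32}\big)=\tfrac{21}{34}\ \text{ in }N.$$

It is therefore not a PMAS.

The reason for introducing small scales first is that one batch of the largest scale restores log-concavity.

**Lemma 1.** *Let $X$ belong to $\mathcal C$ or $\mathcal D$, with scale measure concentrated on $(0,\theta]$. If $G_\theta$ is an independent batch of the corresponding type, then $X+G_\theta$ is log-concave.*

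We first treat the class $\mathcal C$. Write $X_i=C_i+B_i$, with scale measure $\nu_i$, and let $A$ be the total mass of $\nu_N=\sum_i\nu_i$. For $0<t<A$, define

$$\theta(t)=\inf\{\theta:\nu_N((0,\theta])\ge t\},\qquad a_i(t)=\frac{d\nu_i}{d\nu_N}(\theta(t))\in[0,1].$$

Let $X_i(t)$ start at $C_i$ and, independently across players, receive batches of mean $\theta(t)$ at Poisson rate $a_i(t)/\theta(t)$. The image of $a_i(t)\,dt$ under $\theta(\cdot)$ is $\nu_i$, so $X_i(A)$ is distributed as $X_i$. Let $q_S(t)$ be the smallest optimal order quantity for $X_S(t)$. With $G_{\theta(t)}$ an independent batch, put

$$r_S(t)=p-(p+h)\,P\big(X_S(t)+G_{\theta(t)}\le q_S(t)\big).$$

Finally, let $l^0$ be the dual-based scheme for the demands $C_1,\dots,C_n$.

**Proposition 2.** *If $X_1,\dots,X_n$ are independent and belong to $\mathcal C$, then*

$$l_{i,S}=l^0_{i,S}+\int_0^A a_i(t)\,r_S(t)\,dt\tag{1}$$

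*is a PMAS.*

The proof shows that $r_S(t)$ is the coalition's marginal cost per unit of expected demand at time $t$. Lemma 1 then implies that this marginal cost can only fall when the coalition grows. For gamma demands the integral becomes a finite sum.

**Corollary 1.** *Let $X_i=\beta_iZ_i$, where the $Z_i$ are independent standard gamma variables with shapes $\alpha_i>0$. For a coalition $S$, let $b_1<\dots<b_m$ be the distinct scales $\beta_j$ of its members, let $b_0=0$, and put $V_S(b)=\psi\big(\sum_{j\in S}\min\{\beta_j,b\}Z_j\big)$. Then*

$$l_{i,S}=\sum_{k\ge1:\ b_k\le\beta_i}\frac{\alpha_i}{\sum_{j\in S:\,\beta_j\ge b_k}\alpha_j}\,\big(V_S(b_k)-V_S(b_{k-1})\big)$$

*is a PMAS.*

Discrete demands need another construction, because marginal costs can rise with the coalition even for Bernoulli demands (Chen et al. 2019, Example 1). We keep the dual prices and change the demands to which they are applied.

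Call a game in $\mathcal D$ *regular* if each $C_i$ has positive mass at every nonnegative integer and each $\nu_i$ has finite support. Each atom of $\nu_i$, of mass $a$ at $\theta$, is a *stage* of scale $\theta$ and duration $a$, owned by player $i$. List all stages by nondecreasing scale, breaking ties once and for all.

Let $g_\theta$ be the mass function of $G_\theta$. Suppose a stage of scale $\theta$ begins with a positive mass function $P$. Let $P_t$ be the convolution of $P$ with the law of the discrete $B$ whose scale measure is a mass $t$ at $\theta$, and set

$$\phi_t=P_t*g_\theta,\qquad \lambda_t=\phi_t/P_t .$$

Generating functions give

$$\partial_tP_t(k)=\phi_t(k-1)-\phi_t(k).\tag{2}$$

This is the forward equation of the pure birth process that jumps from $k$ to $k+1$ at rate $\lambda_t(k)$. Started from $P$, that process therefore has marginals $P_t$ and does not explode.

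For a coalition $S$, start a birth process at $C_S$ and run the stages of its members in the listed order. Let $Y_{i,S}$ be $C_i$ plus the number of births in the stages owned by $i$. The final state $Y_S=\sum_{i\in S}Y_{i,S}$ is distributed as $X_S$.

**Proposition 3.** *In a regular game with independent demands in $\mathcal D$,*

$$l_{i,S}=E[\pi_S(Y_S)\,Y_{i,S}]\tag{3}$$

*is a PMAS.*

The proof compares birth processes in the stochastic order. Its main step shows that postponing a newcomer's stage can only raise an incumbent's charge, while a stage placed last can only lower it.

**Remark 1.** The expected shortfall of $X$ at level $\tau$ equals $EX+\psi(X)/h$. Proposition 1 therefore also gives a PMAS for the expected shortfall game of independent risks that all lie in $\mathcal C$ or all lie in $\mathcal D$.

## 5. Independent Demands Without a PMAS

We now show that some distributional assumption is needed. For small $\varepsilon>0$, take $h=\varepsilon^{31/2}$, $p=1-h$, and independent demands

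$$X_1\sim\mathrm{Ber}(\varepsilon^6),\quad X_2\sim\mathrm{Ber}(\varepsilon^7),\quad X_3\sim2\,\mathrm{Ber}(\varepsilon^9),\quad X_4\sim2\,\mathrm{Ber}(\varepsilon^{12}),$$

$$X_5\sim\mathrm{Bin}(3,\varepsilon),\qquad X_6\sim\mathrm{Bin}(5,\varepsilon).$$

Only players 3 and 4 violate log-concavity.

**Proposition 4.** *For all sufficiently small $\varepsilon$, this game has no PMAS. The same is true after either of the following changes.*

*(a) Each $X_i$ is replaced by $(X_i+\varepsilon)V_i$, where the $V_i$ are independent of everything else and are all uniform on $[0,1]$ or all uniform on $[-1,1]$.*

*(b) $X_3$ and $X_4$ are replaced by twice Poisson variables with Poisson means $\varepsilon^9$ and $\varepsilon^{12}$.*

The idea is that, as $\varepsilon\to0$, the rescaled cost of a coalition tends to the value of a knapsack problem, and this knapsack game violates a necessary condition for a PMAS.

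**Remark 2.** In (a), the demands have nonincreasing densities on $(0,\infty)$, or are symmetric and unimodal; a shift makes the latter nonnegative. So mixtures of exponentials in Table 1 cannot be replaced by arbitrary nonincreasing densities. By (b), geometric batches in Definition 2 cannot be replaced by batches of arbitrary distribution.

## 6. Open Problems

We have enlarged the class of independent demands known to admit a PMAS and shown that it cannot include all independent demands. Three questions remain.

**Moderate Critical Ratios.** Proposition 4 needs $\tau$ extremely close to one. We do not know whether independence suffices at, say, $\tau=1/2$.

**Larger Classes.** We do not claim that $\mathcal C$ and $\mathcal D$ are maximal. Proposition 1 also does not cover games that mix demands from the two classes.

**Computation.** For games in $\mathcal D$ that are not regular, we obtain a PMAS only as a limit point of the schemes (3). An efficient algorithm would be useful.

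## Appendix

### Proof of Lemma 1

Call a variable a *thinned batch* if, for some $\theta'\le\theta$ and $\eta<1$, it equals $G_{\theta'}$ with probability $\eta$ and $0$ otherwise. The sum of $m$ independent copies with $\eta=a/(m\theta')$ has transform

$$\Big(1-\frac am\,\frac{s}{1+\theta's}\Big)^m\to\exp\Big(-\frac{as}{1+\theta's}\Big),$$

where $s=1-z$ in the discrete case. Finitely supported measures are weakly dense, so $B$ is a weak limit of finite sums of independent thinned batches. It suffices to show that $C+G_\theta$ stays log-concave as thinned batches are added one at a time.

*Continuous case.* Add a small independent normal variable to $C$; it can be removed in the limit. The density $f$ of $C+G_\theta$ is then smooth, positive, and log-concave. It satisfies $f+\theta f'\ge0$, because this function is the density of $C$. Adding a thinned batch preserves smoothness, positivity, and this inequality.

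For log-concavity, put $w(x)=e^{x/\theta'}f(x)$ and $v(x)=\int_{-\infty}^xw$. Then $w$ is log-concave and, as $\theta'\le\theta$, nondecreasing. The new density is a multiple of $e^{-x/\theta'}u(x)$, where $u=w+\gamma v$ with $\gamma\ge0$.

Integrating $w'(x)w(y)\le w(x)w'(y)$ over $y\le x$ gives $w'v\le w^2$. Hence $w''v\le (w')^2v/w\le ww'$, and

$$(u')^2-uu''=\big((w')^2-ww''\big)+\gamma\,(ww'-w''v)+\gamma^2(w^2-w'v)\ge0 .$$

*Discrete case.* Shift $C$ so that $P(C=0)>0$. The mass function $f$ of $C+G_\theta$ is positive and log-concave. It satisfies $f(k+1)\ge\rho f(k)$, where $\rho=\theta/(1+\theta)$. Adding a thinned batch preserves positivity and this inequality.

Put $\rho'=\theta'/(1+\theta')$, $w_k=f(k)/(\rho')^k$, and $v_k=\sum_{j\le k}w_j$. Again $w$ is log-concave and nondecreasing. The new mass function is a multiple of $(\rho')^ku_k$, where $u=w+\gamma v$ with $\gamma\ge0$.

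Fix $k\ge1$ and let $x=w_{k+1}/w_k\ge1$. Log-concavity gives $xw_{j-1}\le w_j$ for $1\le j\le k$, so $v_k\ge xv_{k-1}$. Expand $u_k^2-u_{k-1}u_{k+1}$ in powers of $\gamma$. The constant term is nonnegative, and the coefficient of $\gamma^2$ is $w_k(v_k-xv_{k-1})\ge0$. Using $w_{k-1}\le w_k/x$ and $v_{k+1}=v_k+x(v_k-v_{k-1})$, the coefficient of $\gamma$ satisfies

$$2w_kv_k-w_{k+1}v_{k-1}-w_{k-1}v_{k+1}\ \ge\ w_k\,(1-1/x)\,(v_k-xv_{k-1})\ \ge\ 0 .\qquad\square$$

### Proof of Proposition 2

By Proposition 2 of Chen et al. (2019), the dual-based scheme is a PMAS for independent continuous log-concave demands. A player with constant $C_i$ is charged zero and does not affect the others. So $l^0$ is a PMAS for the game $\psi(C_S)$, and it remains to handle the integral in (1).

*Step 1: the charges add up to $c(S)$.* Let $\ell(x)=px^++h(-x)^+$ and $L(q,t)=E\ell(X_S(t)-q)$. For an exponential batch,

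$$E\ell(x+G_\theta)-\ell(x)=\theta\,[p-(p+h)P(x+G_\theta\le0)].$$

The process $X_S(t)$ increases only by jumps, and $\ell$ is Lipschitz. The compensation formula for Poisson jumps therefore gives

$$L(q,t)=L(q,0)+\int_0^ta_S(u)\big[p-(p+h)P\big(X_S(u)+G_{\theta(u)}\le q\big)\big]\,du.\tag{A.1}$$

The integrand is bounded uniformly in $q$, so $W(t)=\min_qL(q,t)$ is Lipschitz.

Almost every $t$ is a differentiability point of $W$, a Lebesgue point of $a_S$, and a continuity point of $\theta(\cdot)$. At such a $t$, the probability in (A.1) is continuous in $u$ for every $q$, since $X_S(t)+G_{\theta(t)}$ has no atoms. Thus $L(q_S(t),\cdot)$ has derivative $a_S(t)r_S(t)$ at $t$. This function dominates $W$ and equals it at $t$, so $W'(t)=a_S(t)r_S(t)$. Integrating,

$$\sum_{i\in S}\int_0^Aa_i(t)r_S(t)\,dt=c(S)-\psi(C_S).$$

*Step 2: $r_T(t)\le r_S(t)$ for $S\subseteq T$.* Fix $t$ and suppress it. Write $\theta=\theta(t)$, $X=X_S(t)$, and $X_T(t)=X+Z$, with $Z$ independent of $X$. Let $\Phi$ be the distribution function of $X+G_\theta$. It has the right-continuous density $f(x)=\theta^{-1}E[e^{-(x-X)/\theta};\,X\le x]$, and

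$$P(X\le x)=\Phi(x)+\theta f(x).\tag{A.2}$$

The scale measure of $X$ is concentrated on $(0,\theta]$, so $f$ is log-concave by Lemma 1.

Let $x_0\ge-\infty$ be the left end of the support of $X$. Then $\Phi$ maps $(x_0,\infty)$ bijectively onto $(0,1)$. The function $I=f\circ\Phi^{-1}$ is concave, because its right derivative at $\Phi(x)$ equals that of $\log f$ at $x$. Set $I(0)=I(0+)$. Then $f(x)\le I(\Phi(x))$ for all $x$, with equality for $x\ge x_0$.

Put $v=E\Phi(q_T-Z)=P(X+Z+G_\theta\le q_T)$. By (A.2) and Jensen's inequality,

$$\tau\le P(X+Z\le q_T)=v+\theta Ef(q_T-Z)\le v+\theta I(v).$$

Suppose $v<\Phi(q_S)$. Then some real $x$ with $x_0\le x<q_S$ has $\Phi(x)=v$; note that $v=0$ is possible only if $x_0$ is finite. By (A.2), $P(X\le x)=v+\theta I(v)\ge\tau$, which contradicts the minimality of $q_S$. Hence $v\ge\Phi(q_S)$, which is the inequality $r_T\le r_S$. $\square$

### Proof of Corollary 1

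Take $C_i=0$ and $\nu_i(d\theta)=\alpha_i1_{\{\theta\le\beta_i\}}d\theta$, so that $\kappa_{\nu_i}(s)=\alpha_i\log(1+\beta_is)$. Then $\psi(X_S(t))=V_S(\theta(t))$. While $\theta(t)\in(b_{k-1},b_k]$, the ratio $a_i(t)/a_S(t)$ equals the fraction in the corollary if $b_k\le\beta_i$, and is zero otherwise. Substitute $a_S(t)r_S(t)=W'(t)$ into (1). $\square$

### Proof of Proposition 3

The charges (3) add up to $E[\pi_S(Y_S)Y_S]=c(S)$. We prove monotonicity.

Sequences vanish at negative indices. For a finite measure $\mu$ on $\{0,1,\dots\}$, let $M(k)=\sum_{j\le k}\mu(j)$. Write $\mu\preceq\mu'$ if the two measures have equal mass and $M\ge M'$ pointwise. Dual prices are nondecreasing, so $\mu\preceq\mu'$ implies $\sum_k\pi(k)\mu(k)\le\sum_k\pi(k)\mu'(k)$.

During a stage that starts from the mass function $P$, the birth process carries $\mu$ to the measure $\mu_t$ determined by

$$\partial_tM_t(k)=-\lambda_t(k)\big(M_t(k)-M_t(k-1)\big)=-\phi_t(k)m_t(k),\qquad m_t=\mu_t/P_t.\tag{A.3}$$

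Let $\mu^\sigma$ and $P^\sigma$ be the results of running a list $\sigma$ of stages. With $\pi$ the dual price of $P^\sigma$, define

$$\Gamma(\mu,P,\sigma)=\sum_k\pi(k)\mu^\sigma(k).$$

Let $\mathcal P_\theta$ be the set of mass functions of $C+B$, where $C$ is log-concave with positive masses and the scale measure is concentrated on $(0,\theta]$. We use five facts.

**(F1)** Suppose $D_0\ge0$ and $\partial_tD_t(k)\ge-\alpha_t(k)D_t(k)+\beta_t(k)D_t(k-1)$ for all $k$, with continuous coefficients and $\beta\ge0$. Then $D_t\ge0$. This follows by induction on $k$, using an integrating factor.

**(F2)** A stage preserves $\preceq$, by (A.3) and (F1).

**(F3)** A stage keeps $m_t$ nondecreasing if it starts so. Let $\delta(k)=m(k)-m(k-1)$ for $k\ge1$, and $\delta(0)=0$. Equations (2) and (A.3) give

$$\partial_tm(k)=-\phi(k-1)\,\delta(k)/P(k).\tag{A.4}$$

Take differences in $k$ and apply (F1) to $\delta$.

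**(F4)** Let $P\in\mathcal P_\theta$, $\phi=P*g_\theta$, and $\chi=P*g_{\theta'}$ with $\theta'\le\theta$. Then $\phi(k)/P(k)$, $\phi(k-1)/P(k)$, and $\phi(k)/\chi(k)$ are nondecreasing in $k$.

Indeed, $(1-\rho)P(k)=\phi(k)-\rho\phi(k-1)$ with $\rho=\theta/(1+\theta)$, and $\phi(k-1)/\phi(k)$ is nondecreasing by Lemma 1. This gives the first two claims. For the third, generating functions show that

$$\phi=(\theta'/\theta)\,\chi+(1-\theta'/\theta)\,\chi*g_\theta .$$

Since $g_{\theta'}$ is log-concave, $\chi\in\mathcal P_\theta$, and the first claim applies to $\chi$.

**(F5)** Let $m=\mu/P$ be nondecreasing and let $K$ be a stochastic matrix. If $\pi$ and $\pi'$ are the dual prices of $P$ and $PK$, then $\sum\pi'\,(\mu K)\le\sum\pi\mu$.

This is the Neyman–Pearson argument. The function $f=K\pi'$ takes values in $[-h,p]$ and satisfies $\sum fP=0$. With $q$ the threshold of $\pi$,

$$\sum(\pi-f)\mu=\sum(\pi-f)(m-m(q))P\ge0,$$

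because every term on the right is nonnegative.

Call $(\mu,P,\sigma)$ *admissible* if $P$ is positive, $\mu/P$ is nondecreasing, the scales in $\sigma$ are nondecreasing, and $P\in\mathcal P_\theta$ for every scale $\theta$ in $\sigma$. Deleting stages preserves admissibility.

**Lemma 2.** *If $(\mu,P,\sigma)$ is admissible and $R$ is a mass function with $R(0)>0$, then $\Gamma(\mu*R,P*R,\sigma)\le\Gamma(\mu,P,\sigma)$.*

*Proof.* Let $\tilde\mu_t$ be the measure evolved from $(\mu*R,P*R)$. Its reference mass function is $P_t*R$, and its birth rate is $\tilde\lambda_t=(\phi_t*R)/(P_t*R)$.

In every stage, $m_t$ and $\lambda_t$ are nondecreasing by (F3) and (F4). Chebyshev's sum inequality, with weights $R(k-j)P_t(j)$, gives

$$\partial_t(M_t*R)(k)=-\sum_{j\le k}R(k-j)P_t(j)\lambda_t(j)m_t(j)\le-\tilde\lambda_t(k)\,(\mu_t*R)(k).$$

So $D=\tilde M-M*R$ satisfies $\partial_tD(k)\ge-\tilde\lambda(k)(D(k)-D(k-1))$. Applying (F1) stage by stage, the final measure is $\preceq\mu^\sigma*R$. Now apply (F5) to $(\mu^\sigma,P^\sigma)$, with $K$ the convolution by $R$. $\square$

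**Lemma 3.** *If $(\mu,P,\sigma')$ is admissible and $\sigma$ is obtained from $\sigma'$ by deleting one stage $e'$, then $\Gamma(\mu,P,\sigma')\le\Gamma(\mu,P,\sigma)$.*

*Proof.* We move $e'$ to the end of the list by adjacent exchanges. Let $e'$ have scale $\theta'$ and duration $a'$, and let the next stage $e$ have scale $\theta\ge\theta'$. Just before these two stages, the mass function lies in $\mathcal P_\theta$ and the ratio $m$ is nondecreasing. We claim that running $e'$ and then $e$ produces a $\preceq$-smaller measure than running $e$ and then $e'$. Both orders produce the same mass function.

From the state just before the two stages, run $e$ for time $t$ and then $e'$ for time $u$. Denote the results by $P$, $\mu$, $M$, $m$, and $\delta$. For each $k$ these are smooth in $(t,u)$, since they solve finite triangular linear systems with smooth coefficients. Put $\phi=P*g_\theta$ and $\chi=P*g_{\theta'}$, and define

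$$D(k)=-\partial_tM(k)-\phi(k)m(k).$$

By (A.3), $D=0$ at $u=0$, and $\partial_uM=-\chi m$. Also $\partial_t\chi=\partial_u\phi$, because both generating functions equal $-(1-z)$ times that of $P*g_\theta*g_{\theta'}$. Therefore

$$\partial_uD=\partial_t(\chi m)-\partial_u(\phi m)=\chi\,\partial_tm-\phi\,\partial_um .$$

Equation (A.4) gives $P(k)\,\partial_um(k)=-\chi(k-1)\delta(k)$. The definition of $D$ and equation (2) give

$$P(k)\,\partial_tm(k)=-\phi(k-1)\delta(k)-\big(D(k)-D(k-1)\big).$$

Substituting,

$$\partial_uD(k)=-\frac{\chi(k)}{P(k)}\big(D(k)-D(k-1)\big)+\frac{\delta(k)}{P(k)}\big[\phi(k)\chi(k-1)-\chi(k)\phi(k-1)\big].$$

The last term is nonnegative by (F3) and (F4), so $D\ge0$ by (F1). At $u=a'$ this says

$$\partial_tM(k)\le-\frac{\phi(k)}{P(k)}\big(M(k)-M(k-1)\big).$$

The cumulative measure obtained by running $e'$ first and then $e$ for time $t$ satisfies this relation with equality, and it agrees with $M$ at $t=0$. By (F1) it is at least $M$. This proves the claim.

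By (F2), later stages preserve the order, so each exchange weakly increases $\Gamma$. Once $e'$ is last, deleting it weakly increases $\Gamma$ by (F3) and (F5). $\square$

We now complete the proof of Proposition 3. At time $t$ of a stage, births into state $k$ occur at expected rate $\lambda_t(k-1)P_t(k-1)=\phi_t(k-1)$. By the Markov property,

$$l_{i,S}=\Gamma(\mu_S,P_S,\sigma_S)+\sum_{e\text{ owned by }i}\ \int_0^{a_e}\Gamma(\mu_{S,e,t},P_{S,e,t},\sigma_{S,e,t})\,dt.\tag{A.5}$$

In the first term, $P_S$ is the mass function of $C_S$, $\mu_S(k)=E[C_i;\,C_S=k]$, and $\sigma_S$ lists the stages of $S$. In the integral, $a_e$ is the duration of $e$ and $P_{S,e,t}$ is the mass function at time $t$ of that stage. With $\theta$ the scale of $e$, $\mu_{S,e,t}(k)=(P_{S,e,t}*g_\theta)(k-1)$. The list $\sigma_{S,e,t}$ consists of the rest of $e$ followed by the later stages of $S$.

Every triple in (A.5) is admissible. For the first, we use the theorem of Efron (1965) that $E[C\mid C+C'=k]$ is nondecreasing in $k$ for independent log-concave $C$ and $C'$. For the others, we use (F4).

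Let $S\subseteq T$. If $(\mu,P,\sigma)$ is a triple in (A.5) for $S$, the corresponding triple for $T$ is $(\mu*R,P*R,\sigma')$. Here $R$ is the law of $C_{T\setminus S}$ plus the batches from the stages of $T\setminus S$ already completed, and $\sigma'$ is $\sigma$ with the remaining stages of $T\setminus S$ inserted. Repeated use of Lemma 3, followed by Lemma 2, gives

$$\Gamma(\mu*R,P*R,\sigma')\le\Gamma(\mu*R,P*R,\sigma)\le\Gamma(\mu,P,\sigma).$$

Hence $l_{i,T}\le l_{i,S}$. $\square$

### Proof of Proposition 1

The class $\mathcal C$ is covered by Proposition 2. For $\mathcal D$, shift each $C_i$ so that $P(C_i=0)>0$; this leaves $c$ unchanged. Add to each $C_i$ an independent Poisson variable of mean $1/m$. Replace each $\nu_i$ by a finitely supported measure of the same mass, chosen to converge weakly to $\nu_i$ as $m\to\infty$. The resulting games $c^m$ are regular, so each has a PMAS $l^m$ by Proposition 3.

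The coalition demands are nonnegative and converge in distribution and in expectation. They can therefore be coupled to converge in $L^1$, and $c^m(S)\to c(S)$ for every $S$. Moreover,

$$c^m(S)-\sum_{j\in S\setminus\{i\}}c^m(\{j\})\le l^m_{i,S}\le c^m(\{i\}).$$

So a subsequence of $l^m$ converges, and its limit is a PMAS for $c$. $\square$

### Proof of Proposition 4

We abbreviate $\{1,2,4\}$ by $124$, and so on. Suppose $l$ is a PMAS. Then

$$\begin{aligned}c(1234)&\le l_{1,124}+l_{2,124}+l_{3,23}+l_{4,34}\\&=c(124)+c(23)+c(34)-l_{4,124}-l_{2,23}-l_{3,34}.\end{aligned}$$

Any PMAS satisfies $l_{i,S}\ge l_{i,T}\ge c(T)-c(T\setminus\{i\})$ for $i\in S\subseteq T$. Apply this to the last three terms with $T=1245$, $2356$, and $346$, respectively. We obtain

$$c(1234)+c(1245)+c(2356)+c(346)\le c(124)+c(23)+c(34)+c(125)+c(356)+c(46).\tag{A.6}$$

View the demands as twelve independent items. An item with weight $w$ and value $b$ occurs with probability $\varepsilon^w$ and then contributes $b$. Players 1–4 own one item each, with $(w,b)=(6,1),(7,1),(9,2),(12,2)$. Players 5 and 6 own three and five items with $(w,b)=(1,1)$.

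Let $U(S)$ be the largest total value of a set of items owned by $S$ with total weight at most 15. Table 2 lists the values we need.

**Table 2.** Knapsack values

| $S$ | 1234 | 1245 | 2356 | 346 | 124 | 23 | 34 | 125 | 356 | 46 |
|---|---|---|---|---|---|---|---|---|---|---|
| $U(S)$ | 3 | 5 | 9 | 7 | 2 | 2 | 2 | 4 | 8 | 5 |

For $U$, the left side of (A.6) is 24 and the right side is 23. It thus suffices to show that $c(S)/h\to U(S)$ as $\varepsilon\to0$. Since $p+h=1$,

$$c(S)/h+EX_S=\min_q\{q+E(X_S-q)^+/h\},\tag{A.7}$$

and $EX_S\to0$.

For the upper bound, $X_S>U(S)$ requires a set of items of weight at least 16 to occur. This has probability at most $2^{12}\varepsilon^{16}=o(h)$, and $X_S\le14$. Taking $q=U(S)$ bounds (A.7) above by $U(S)+o(1)$.

For the lower bound, (A.7) is at least $x$ whenever $P(X_S\ge x)\ge h$. An optimal set of items occurs with probability at least $\varepsilon^{15}\ge h$, so (A.7) is at least $U(S)$.

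In case (a), the modified demand of $S$ is at most $X_S+6\varepsilon$, and its mean tends to zero. The upper bound therefore persists. For fixed $\zeta\in(0,1)$, the modified demand is at least $(1-\zeta)U(S)$ when an optimal set of items occurs and all $V_i\ge1-\zeta$. This event has probability at least $(\zeta/2)^6\varepsilon^{15}$, which exceeds $h$ for small $\varepsilon$. Letting $\zeta\to0$ gives the lower bound.

In case (b), Bernoulli and Poisson variables with common mean $\lambda\le1$ can be coupled at $L^1$ distance at most $\lambda^2$. Each $c(S)$ therefore changes by $O(\varepsilon^{18})=o(h)$. $\square$
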